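\documentclass{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{The exact feature exponent of local $Q$-functions\\ in networked diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for network Markov Decision Processes (MDPs) represent each agent's local $Q$-function in features that factorize the transition kernel of a neighborhood. We ask how few features suffice when the MDP is a networked diffusion with time step $h$, as in Kuramoto oscillator control. Each agent has a state on the $S$-dimensional torus, a bounded additive control, Gaussian noise of variance $h$, and an arbitrary one-hop policy. The number of features needed to factorize the kernel diverges as $h\to0$. In contrast, we show that on a fixed connected graph $\gG$, a set of $\ep^{-Sp_0(\gG)-o(1)}$ Fourier features approximates the local $Q$-functions of all policies to accuracy $\ep$, uniformly in $h$. Here $p_0(\gG)$ is the largest ratio $|N(A)|/(|A|+1)$ over connected sets $A$ of agents, and $N(A)$ is the closed neighborhood of $A$. We prove a matching lower bound for all linear features. It holds on every such network with smooth drift and reward whose value depends on the policy, once $h\le\ep^8$. For the action gradient of the $Q$-function, the exact exponent is $S$ times the size of the largest neighborhood. Our upper bounds carry a constant exponential in the number of agents, which we remove when drift and control are small relative to the noise.
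\end{abstract}

\section{Introduction}

In a network MDP, the agents sit on a graph, and each agent's transition and reward involve only its neighbors. Qu, Wierman and Li~\cite{qu} showed that an agent's local $Q$-function depends only weakly on distant agents, so that it can be truncated to a $\kappa$-hop neighborhood $N_i^\kappa$. For continuous states, the truncated function still needs a finite representation. Ren, Zhang, Dai and Li~\cite{ren} obtain one by factorizing the $\kappa$-hop transition kernel, using random Fourier features when the noise is Gaussian. Wang, Dai, Yu and Ren~\cite{wang} refine this analysis, and make explicit that the resulting bound on the number of features is exponential in the dimension of the neighborhood. Neither paper determines how many features are necessary.

Both benchmarks in~\cite{ren}, thermal control and Kuramoto synchronization, are time discretizations of continuous-time systems. This is a difficult regime for kernel factorization. As the time step shrinks, the kernel approaches the identity and its approximate rank diverges, although the value functions converge. For a single controlled diffusion, ellipticity is known to give approximation and learning guarantees that survive this limit~\cite{mouzhu,mou}. Ellipticity supplies about two derivatives of the value function. For $n$ agents with $S$-dimensional states, this suggests $\ep^{-nS/2}$ features, a count that makes no use of the graph. Decaying sensitivity has been used to build separable approximations of optimal value functions~\cite{sperl}. Those results concern one function, whereas the features in~\cite{ren} must serve every localized policy.

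This leads to the following question:
\begin{center}
\emph{How many fixed features are needed to represent the local $Q$-functions of a networked diffusion,\\ uniformly in the time step, and how does the answer depend on the graph?}
\end{center}

\paragraph{Our contribution} We determine the exponent of $1/\ep$ for diffusions on a torus with additive control and arbitrary one-hop policies. For a connected graph $\gG$ and $q\in\{0,1\}$, define
\begin{equation}\label{eq:p}
p_q(\gG):=\max_{\emptyset\ne A\ \text{connected}}\ \frac{|N(A)|}{|A|+1-q}.
\end{equation}
The case $q=0$ governs the $Q$-function. The case $q=1$ governs its action gradient, which controls the error of a policy gradient step. We prove three results.
\begin{itemize}
\item The factorization condition of~\cite{ren}, under the uniform distribution, requires order $h^{-S|N_i^\kappa|/2}$ features at time step $h$ (Lemma~\ref{lem:rank}).
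\item For every $\eta>0$, an explicit set of $C^n\ep^{-Sp_q(\gG)-\eta}$ Fourier features suffices, for all $h\le1$ and all bounded measurable drifts and rewards. If drift and control are small relative to the noise, $C^n$ can be replaced by $C$ (Theorem~\ref{thm:upper}).
\item On every network with smooth drift and reward whose value depends on the policy, any linear representation needs $\ep^{-Sp_q(\gG)+\eta}$ features when $\ep$ is small and $h\le\ep^8$. This holds even if the error is only measured on average (Theorem~\ref{thm:lower}).
\end{itemize}
The lower bound applies to each such network, so no hard instance has to be designed. For a ring of oscillators, the exponent for the $Q$-function is $3/2$, whatever the number of oscillators. To our knowledge, these are the first matching upper and lower exponents for this problem.

Our features form a hyperbolic cross, the classical choice for functions with mixed smoothness~\cite{dtu}. That interactions among few particles at a time produce mixed smoothness was discovered by Yserentant~\cite{yser} for the electronic Schr\"odinger equation. Here the interaction is a rough first-order term, and the order of smoothness depends on the graph. We find this order by power counting on subtrees, in the style of Weinberg~\cite{wein}. The lower bound combines a standard high-frequency expansion with an $\ell_1$ width estimate in the spirit of Malykhin~\cite{mal}.

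\paragraph{Notations} We write $[n]=\{1,\dots,n\}$, $\bbT=\bbR/2\pi\bbZ$, $\ii=\sqrt{-1}$ and $\bar\tau=\min(\tau,1)$. The norm of an operator is its norm on bounded measurable functions with the supremum norm. The $L^1$ norm on a torus uses the uniform probability measure, unless it is applied to a density.

\section{Problem Setup and Preliminaries}

\paragraph{Networked diffusions} Let $\gG$ be a connected undirected graph on $[n]$, with $n\ge2$. Let $N_j$ consist of $j$ and its neighbors, let $N(A)=\bigcup_{j\in A}N_j$, and let $D=\max_j|N_j|$. Agent $j$ has a state $s_j\in\bbT^S$ and an action $a_j\in[-\bar a,\bar a]^S$, where $\bar a>0$. For a time step $h\in(0,1]$, its next state is
\begin{equation}\label{eq:dyn}
s_j'=f_j(s,a)+\sqrt h\,Z_j,\qquad f_j(s,a):=s_j+h\big(b_j(s_{N_j})+a_j\big),
\end{equation}
where the $Z_j$ are independent $N(0,I_S)$ vectors and the drifts $b_j$ are bounded and measurable. Let $B$ be $\bar a$ plus the largest absolute value of any coordinate of any $b_j$. Noise of variance $\sigma^2h$ reduces to~\eqref{eq:dyn} by rescaling time, which replaces $B$ by $B/\sigma^2$.

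We fix an agent $i$ with stage reward $h\,r_i(s_{N_i},a_i)$, where $r_i$ is measurable and $|r_i|\le1$. The discount factor is $\gamma=e^{-\beta h}$, with $\beta>0$. Under a localized policy $\pi$, the agents independently draw $a_j\sim\pi_j(\cdot\mid s_{N_j})$. Let $\Pi$ be the set of all measurable localized policies. Policies that observe $\kappa_\pi\ge1$ hops are covered by replacing $\gG$ with its $\kappa_\pi$-th power. The local $Q$-function is
\[
Q_i^\pi(s,a)=\bbE\Big[\sum_{k\ge0}\gamma^k\,h\,r_i\big(s_{N_i}(k),a_i(k)\big)\,\Big|\,s(0)=s,\ a(0)=a\Big],
\]
and the local value function is $V_i^\pi(s)=\bbE_{a\sim\pi(\cdot\mid s)}Q_i^\pi(s,a)$. Both are bounded by $h/(1-\gamma)\le1+1/\beta$.

\begin{example}[Kuramoto oscillators]\label{ex:kur}
Take $S=1$ and $b_j=\omega_j+\sum_{v\in N_j}K_{jv}\sin(s_v-s_j)$. This is the oscillator model of~\cite{ren}, with phases taken modulo $2\pi$ and noise variance proportional to the time step.
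\end{example}

\paragraph{Two notions of accuracy} For a function $g(s,a)$, define
\[
\|g\|_{(0)}=\sup_{s,a}|g(s,a)|,\qquad \|g\|_{(1)}=\sup_{s,a}\,h^{-1}|\nabla_ag(s,a)|_\infty,
\]
where $\|g\|_{(1)}=\infty$ if $g$ is not differentiable in $a$. Let $\|g\|_{(q),\mathrm{av}}\le\|g\|_{(q)}$ be the same quantities with the supremum replaced by the uniform average.

The factor $h^{-1}$ is the right scale for control. If a critic has error $\ep$ in $\|\cdot\|_{(1)}$, then its error varies by at most $2S\bar a h\ep$ with any one agent's action. The policy gradient multiplies this variation by $1/(1-\gamma)$. For bounded score functions, the error in that agent's gradient is therefore $O(\ep)$, uniformly in $h$.

\begin{definition}[Feature dimension]
Let $m_q(\ep,h)$ be the least $m$ for which there is a measurable map $\phi(s,a)\in\bbR^m$ such that
\[
\inf_{w\in\bbR^m}\|Q_i^\pi-\phi^\top w\|_{(q)}\le\ep\qquad\text{for every }\pi\in\Pi .
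\]
\end{definition}
The features may depend on the whole model and on all agents. As in~\cite{ren}, only the weights may depend on the policy.

\section{Spectral representations that are uniform in the time step}

We start with the cost of factorizing the kernel. The guarantees of~\cite{ren} rest on the following condition from their Lemma~4. For a reference distribution $\nu$, there are $\hat\phi,\hat\mu$ with values in $\bbR^m$ such that
\begin{equation}\label{eq:fact}
\bbE_{(s,a)\sim\nu}\int\big|P(y\mid s,a)-\hat\phi(s,a)^\top\hat\mu(y)\big|\,dy\le\ep_P,
\end{equation}
where $P(\cdot\mid s,a)$ is the density of $s'_{N_i^\kappa}$.

\begin{lemma}[Cost of kernel factorization]\label{lem:rank}
Let $d=S|N_i^\kappa|$. If \eqref{eq:fact} holds for the uniform distribution $\nu$ with $\ep_P\le1/4$, then $m\ge\frac19\big((B+3)^2h\big)^{-d/2}$.
\end{lemma}
\begin{proof}
Call $(s,a)$ good if the integral in~\eqref{eq:fact} is at most $1/2$. This has probability at least $1/2$. Let $O_s$ be the Euclidean ball of radius $(B+3)\sqrt{hd}$ around $s_{N_i^\kappa}$. By Markov's inequality, $P(O_s\mid s,a)\ge8/9$. For good $(s,a)$, the function $\hat\phi^\top\hat\mu$ thus has $L^1(dy)$ norm at most $3/2$, and its absolute value has integral at least $1/3$ over $O_s$.

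By Auerbach's lemma, the integrable functions in the span of $\hat\mu$ have a basis $\mu_1,\dots,\mu_{m'}$ of $L^1(dy)$ unit vectors, with $m'\le m$, whose coordinate functionals have norm one. Hence $|\hat\phi^\top\hat\mu|\le\frac32\sum_l|\mu_l|$ for good $(s,a)$. Integrating over $O_s$ and averaging over $(s,a)$ gives $\frac16\le\frac32m\sup_y\nu(y\in O_s)$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$, so $\nu(y\in O_s)\le((B+3)^2h)^{d/2}$.
\end{proof}

To avoid this cost, we approximate only the $Q$-functions. We keep Fourier features of the mean next state $f(s,a)$, but choose their frequencies differently. Given $\eta>0$, fix $\eta_1\in(0,1]$ such that $(S+\eta_1)(D+\eta_1)\le SD+\eta$. Put
\[
z=2D^2\sum_{\xi\in\bbZ^S}\max(1,|\xi|_\infty)^{-S-\eta_1}.
\]

\begin{definition}[Network hyperbolic cross]
For $R\ge1$, let $\Lambda_R$ be the set of $\xi=(\xi_1,\dots,\xi_n)\in\bbZ^{nS}$ for which some connected set $U\ni i$ satisfies
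\[
\xi_v=0\ \text{ for }v\notin U,\qquad z^{|U|}\prod_{v\in U}\max(1,|\xi_v|_\infty)\le R .
\]
Let $\phi_R(s,a)$ consist of $r_i(s_{N_i},a_i)$ and a basis of the span of $\cos(\xi^\top f(s,a))$ and $\sin(\xi^\top f(s,a))$, $\xi\in\Lambda_R$.
\end{definition}

\begin{lemma}\label{lem:size}
The map $\phi_R$ has at most $1+R^{S+\eta_1}$ coordinates.
\end{lemma}
\begin{proof}
At most $D^{2u}$ connected sets of size $u$ contain $i$, since each is traced by a walk around a spanning tree. Therefore
\[
|\Lambda_R|\le R^{S+\eta_1}\sum_U z^{-|U|}\Big(\sum_{\xi\in\bbZ^S}\max(1,|\xi|_\infty)^{-S-\eta_1}\Big)^{|U|}\le R^{S+\eta_1}\sum_{u\ge1}2^{-u}.
\]
Since $\Lambda_R=-\Lambda_R$, the cosines and sines span at most $|\Lambda_R|$ dimensions.
\end{proof}

The set $\Lambda_R$ does not depend on the time step, the drift or the policy, and it involves only agents within $\log_zR$ hops of $i$. To compare with truncation, let
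\[
\delta_\kappa^\pi:=\sup\big\{|V_i^\pi(s)-V_i^\pi(\tilde s)|:\ s_{N_i^\kappa}=\tilde s_{N_i^\kappa}\big\}.
\]
The $(c,\rho)$-exponential decay property used in~\cite{qu,ren} is a bound of the form $\delta_\kappa^\pi\le c\rho^{\kappa+1}$. Our first main result is proved in Appendices~\ref{app:exp}--\ref{app:upper}.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $q\in\{0,1\}$ and $\eta>0$. There are constants $B_0=B_0(D,S,\eta)>0$ and $C=C(D,S,\eta,B,\beta)$ with the following property. For every $\ep\in(0,1)$, one can choose $R$ in each case below so that the stated bounds hold for all $h\in(0,1]$ and all $\pi\in\Pi$.
\begin{enumerate}
\item[(a)] For any $B$, the map $\phi_R$ has at most $C^n\ep^{-Sp_q(\gG)-\eta}$ coordinates, and $\inf_w\|Q_i^\pi-\phi_R^\top w\|_{(q)}\le\ep$.
\item[(b)] If $B\le B_0$, the same holds with at most $C\ep^{-Sp_q(\gG)-\eta}$ coordinates.
\item[(c)] For any $B$ and any $\kappa\ge1$, the map $\phi_R$ has at most $C^{|N_i^\kappa|}\ep^{-Sp_0(\gG)-\eta}$ coordinates, and $\inf_w\|Q_i^\pi-\phi_R^\top w\|_{(0)}\le\ep+\delta_\kappa^\pi$.
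\end{enumerate}
\end{theorem}

Part (c) is the analogue of the truncation result in~\cite{ren}. The neighborhood size now enters only through a prefactor that is free of $h$, and not through the power of $1/\ep$ or $1/h$. Part (b) needs no decay assumption, and its bound involves neither the network size nor a truncation radius.

\section{Lower bounds for arbitrary representations}

We now show that no choice of features improves the exponent. Let $\Pi^\infty\subset\Pi$ consist of the deterministic $C^\infty$ policies with values in the interior of the action set. For smooth $b$ and $r_i$, and for $\pi\in\Pi^\infty$, the continuous-time value $v^\pi$ is the solution of
\begin{equation}\label{eq:pde}
(\beta-L_\pi)v^\pi=r^\pi,\qquad L_\pi=\tfrac12\Delta+(b+\pi)\cdot\nabla,\qquad r^\pi(s)=r_i\big(s_{N_i},\pi_i(s_{N_i})\big).
\end{equation}

\begin{assump}\label{as:smooth}
The functions $b_j$ and $r_i$ are $C^\infty$, and $v^\pi$ is not the same for all $\pi\in\Pi^\infty$.
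\end{assump}

The second condition only excludes problems in which control has no effect on the value. It holds if $r_i$ is not affine in $a_i$, or if $r_i$ is a nonconstant function of the state alone (Lemma~\ref{lem:live}). Our second main result is proved in Appendices~\ref{app:limit} and~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose Assumption~\ref{as:smooth} holds, and fix $q\in\{0,1\}$ and $\eta>0$. There is an $\ep_0>0$, depending on $\eta$ and on the model but not on $h$, such that the following holds for $\ep\le\ep_0$ and $h\le\ep^8$. If a measurable map $\phi(s,a)\in\bbR^m$ satisfies
\[
\inf_w\|Q_i^\pi-\phi^\top w\|_{(q),\mathrm{av}}\le\ep\qquad\text{for every }\pi\in\Pi^\infty,
\]
then $m\ge\ep^{-Sp_q(\gG)+\eta}$.
\end{theorem}

Some restriction on $h$ is unavoidable. For fixed $h$ and $n$, one step of Gaussian smoothing already makes polylogarithmically many features enough. The two theorems together give the exact exponent.

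\begin{corollary}
Under Assumption~\ref{as:smooth}, for $q\in\{0,1\}$,
\[
\lim_{\ep\to0}\frac{\log\sup_{0<h\le1}m_q(\ep,h)}{\log(1/\ep)}=S\,p_q(\gG).
\]
\end{corollary}

The ratio in~\eqref{eq:p} has a simple origin. Suppose one agent's policy oscillates at frequency $K$. This changes the value by about $K^{-2}$. A neighboring agent with an oscillating policy acts on the gradient of that change, and so contributes a further factor of only $K\cdot K^{-2}$. A connected set $A$ of agents thus produces a term of size $K^{-|A|-1}$, which can vary on the scale $1/K$ in all $S|N(A)|$ coordinates that these agents observe. Differentiating in the action removes one factor of $1/K$.

\section{Examples}

Since $|N(A)|\le D|A|$, we always have $p_1(\gG)=D$. The invariant $p_0$ carries more information than the degree, as Table~\ref{tab} shows.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
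Network & $p_0$ & $p_1$\\
\midrule
Ring, $n\ge3$ & $3/2$ & $3$\\
Ring with $\kappa_\pi$-hop policies, $n\ge2\kappa_\pi+1$ & $\kappa_\pi+1/2$ & $2\kappa_\pi+1$\\
Any connected $3$-regular graph & $2$ & $4$\\
Periodic square grid, side length tending to infinity & tends to $3$ & $5$\\
Complete graph & $n/2$ & $n$\\
\bottomrule
\end{tabular}
\caption{Feature exponents for scalar states.}\label{tab}
\end{table}

To verify the table, note that a connected set of $k$ agents has $|N(A)|\le(D-2)k+2$. On the $\kappa_\pi$-th power of a ring, it has $|N(A)|\le\kappa_\pi(k+1)+1$. Single agents attain the maximum in every row except the grid, where a straight path has $|N(A)|=3k+2$. In particular, a ring with two-hop policies and a large grid both have $D=5$, but their exponents differ.

For Example~\ref{ex:kur}, Theorem~\ref{thm:upper} applies to the absolute frequency error used as the cost in~\cite{ren}, after normalization. Both theorems apply to the squared frequency error, which is smooth and not affine in $a_i$. With that cost, a ring of oscillators needs $\ep^{-3/2+o(1)}$ features for the local $Q$-function and $\ep^{-3+o(1)}$ for its action gradient, uniformly in the time step.

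\section{Conclusion}

For smooth networked diffusions on a torus with a policy-dependent value, the number of features that serves all one-hop policies and all time steps has exponent $Sp_q(\gG)$. Fourier features on a hyperbolic cross attain it, while kernel factorization has no bound that is uniform in the time step. These results concern representation, and we make no claim about sample complexity. We also leave open the exponent for policy classes with a fixed Lipschitz constant, since the policies in our lower bound are smooth but have growing derivatives. The best dependence on $n$ for large $B$ is open as well.

\begin{thebibliography}{99}
\bibitem{dl} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{dtu} D.~D\~ung, V.~Temlyakov and T.~Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{mal} Y.~Malykhin. Widths and rigidity. \emph{Sbornik: Mathematics}, 215, 2024.
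\bibitem{mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{mouzhu} W.~Mou and Y.~Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{qu} G.~Qu, A.~Wierman and N.~Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.
\bibitem{ren} Z.~Ren, R.~Zhang, B.~Dai and N.~Li. Scalable spectral representations for multi-agent reinforcement learning in network MDPs. arXiv:2410.17221, 2024.
\bibitem{sperl} M.~Sperl, L.~Saluzzi, D.~Kalise and L.~Gr\"une. Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559, 2025.
\bibitem{wang} D.~Wang, P.~Dai, W.~Yu and W.~Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.
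\bibitem{wein} S.~Weinberg. High-energy behavior in quantum field theory. \emph{Physical Review}, 118, 1960.
\bibitem{yser} H.~Yserentant. On the regularity of the electronic Schr\"odinger equation in Hilbert spaces of mixed derivatives. \emph{Numerische Mathematik}, 98, 2004.
\end{thebibliography}

\section{Appendix}

\subsection{Expansion of the transition operator}\label{app:exp}

In Appendices~\ref{app:exp}--\ref{app:upper}, we fix $q$ and $\eta$ and set
\[
p=p_q(\gG),\qquad \alpha=\frac1{p+\eta_1},\qquad \mu=\frac{1-\alpha p}{2}.
\]
Since $1\le p\le D$, the numbers $\alpha$, $1-\alpha$ and $\mu$ are bounded below in terms of $(D,S,\eta)$. Until the proof of Theorem~\ref{thm:upper}, constants depend only on $(D,S,\eta)$.

Let $H^v_\tau$ be convolution in $s_v$ with the wrapped Gaussian of covariance $\tau I_S$, and let $H_\tau=\prod_vH_\tau^v$. For each partial derivative $\partial$ in $s_v$,
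\begin{equation}\label{eq:psi}
\|\partial H_\tau^v\|\le\psi(\tau):=4\tau^{-1/2}e^{-\tau/4}.
\end{equation}
Indeed, the derivative of the one-dimensional density has $L^1$ norm at most $\tau^{-1/2}$, which suffices for $\tau\le1$. For $\tau\ge1$, its Fourier series gives the bound $\sum_{k\in\bbZ}|k|e^{-k^2\tau/2}\le4e^{-\tau/2}$.

Fix $\pi\in\Pi$, and let $Tu(s)=\bbE_{a\sim\pi(\cdot\mid s)}u(f(s,a))$. The transition operator is $TH_h$. For $t\in\{h,2h,\dots\}$, put $\Phi_t=H_h(TH_h)^{t/h-1}$. With $r^\pi(s)=\bbE_{a\sim\pi(\cdot\mid s)}r_i(s_{N_i},a_i)$ and $W=H_hV_i^\pi$, we have
\begin{equation}\label{eq:QW}
Q_i^\pi=h\,r_i+\gamma\,W\circ f,\qquad
W=\sum_{t<t_1}h\gamma^{t/h-1}\Phi_tr^\pi+\gamma^{t_1/h-1}\Phi_{t_1}V_i^\pi
\end{equation}
for every $t_1\in\{h,2h,\dots\}$.

For $J\subseteq[n]$, let $\delta_J$ have blocks $h(b_j(s_{N_j})+a_j)$ for $j\in J$ and zero otherwise. Define
\[
T_Ju(s)=\bbE_{a\sim\pi(\cdot\mid s)}\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}u(s+\delta_{J'}).
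\]
By inclusion--exclusion, $T=\sum_JT_J$. These operators have three properties.
\begin{enumerate}
\item[(T1)] If $v\notin N(J)$, then $T_J$ commutes with translations in $s_v$, and hence with $H^v_\tau$. This is because the law of $\delta_J$ depends only on $s_{N(J)}$.
\item[(T2)] If $u$ does not depend on $s_j$ for some $j\in J$, then $T_Ju=0$.
\item[(T3)] $\|T_J\prod_{j\in J}H^j_{\tau_j}\|\le\prod_{j\in J}hSB\,\psi(\tau_j)$. For fixed $(s,a)$, the sum defining $T_J$ is a product of one difference operator for each $j\in J$, and \eqref{eq:psi} applies to each factor.
\end{enumerate}

Let $g$ depend only on the states in $U_0=N_i^\kappa$, with $\kappa\ge1$ and $\|g\|_\infty\le1$. Then $\Phi_tg$ is the sum of the terms
\begin{equation}\label{eq:term}
H_hT_{J_h}H_hT_{J_{2h}}\cdots H_hT_{J_{t-h}}H_h\,g
\end{equation}
over all sequences $(J_h,\dots,J_{t-h})$, which we call \emph{histories}.

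An \emph{event} of a history is a pair $x=(j,\tau)$ with $j\in J_\tau$. It has \emph{agent} $j$, \emph{age} $\tau_x=\tau$ and \emph{footprint} $N_j$. We add a root event $o$ with age $t$ and footprint $U_0$. The \emph{parent} $\mathrm{pa}(x)$ of $x=(j,\tau)$ is the youngest strictly older event whose footprint contains $j$, with ties broken by agent index. If some non-root event has no parent, then \eqref{eq:term} vanishes by (T1) and (T2), and we discard the history.

The events of every remaining history form a tree. The children of an event have distinct agents. Indeed, if $(j,\tau)$ and $(j,\tau')$ are events with $\tau<\tau'$, then the parent of the first has age at most $\tau'$, while the parent of the second is older than $\tau'$.

\begin{lemma}\label{lem:term}
Consider a history with $l$ non-root events, and let $U$ be the union of all footprints. For $v\in U$, let $\tau_v$ be the least age of an event whose footprint contains $v$. Then $U$ is connected, $i\in U$, and $|U|\le|U_0|+Dl$. The term \eqref{eq:term} equals $\big(\prod_{v\in U}H^v_{\tau_v}\big)\tilde g$, where $\tilde g$ depends only on $s_U$ and
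\[
\|\tilde g\|_\infty\le\prod_{x\ne o}hSB\,\psi(\tau_{\mathrm{pa}(x)}-\tau_x).
\]
\end{lemma}
\begin{proof}
The claims about $U$ hold because each event's agent lies in its parent's footprint. Fix $v$, and use (T1) to move every factor $H_h^v$ to the left until it meets an operator $T_{J_\tau}$ with $v\in N(J_\tau)$, or reaches the front. For $v\in U$, the factors that reach the front multiply to $H^v_{\tau_v}$. For $v\notin U$, they act trivially. For each event $x=(j,\tau)$, the factors collected immediately to the right of $T_{J_\tau}$ include $H^j_{\tau_{\mathrm{pa}(x)}-\tau}$. Now apply (T3) at each age. All other heat factors are contractions.
\end{proof}

\subsection{Mixed smoothness by power counting}\label{app:power}

Let $|u|_0=\|u\|_\infty$, and let $|u|_1$ be the largest supremum norm of a first partial derivative of $u$. Let $E_R(u)$ be the distance in $|\cdot|_q$ from $u$ to the real trigonometric polynomials with frequencies in $\Lambda_R$. This is a seminorm, and it is at most $|u|_q$.

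\begin{lemma}\label{lem:jackson}
Let $U\ni i$ be connected, let $\tilde g$ depend only on $s_U$, and let $\tau_v>0$ for $v\in U$. Then
\[
E_R\Big(\prod_{v\in U}H^v_{\tau_v}\tilde g\Big)\le R^{-\alpha}C^{|U|}\|\tilde g\|_\infty\Big(\min_{v\in U}\bar\tau_v\Big)^{-q/2}\prod_{v\in U}\bar\tau_v^{-\alpha/2}.
\]
\end{lemma}
\begin{proof}
For each $\ell\ge0$, there is a probability density on $\bbT^S$ with frequencies in $\{|\xi|_\infty<2^\ell\}$ and first absolute moment at most $C2^{-\ell}$. One may take a product of Jackson kernels~\cite[Chapter~7]{dl}. Let $\mathcal J_\ell^v$ be convolution with it in $s_v$. Put $\Theta_0^v=\mathcal J_0^v$ and $\Theta_\ell^v=\mathcal J^v_\ell-\mathcal J^v_{\ell-1}$ for $\ell\ge1$.

By \eqref{eq:psi}, $\|(I-\mathcal J_\ell^v)H_\tau^v\|\le C2^{-\ell}\tau^{-1/2}$. Hence $H_\tau^v=\sum_\ell\Theta^v_\ell H^v_\tau$, and $\|\Theta^v_\ell H^v_\tau\|\le C\min(1,2^{-\ell}\bar\tau^{-1/2})$. Since $0<\alpha<1$,
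\[
\sum_\ell2^{\alpha\ell}\|\Theta_\ell^vH_\tau^v\|\le C\bar\tau^{-\alpha/2},\qquad
\sum_\ell2^{\alpha\ell}\|\partial\Theta_\ell^vH_\tau^v\|\le C\bar\tau^{-(1+\alpha)/2}.
\]
The second bound uses $\partial\Theta_\ell^vH_\tau^v=(\partial H^v_{\tau/2})(\Theta^v_\ell H^v_{\tau/2})$.

Expand the function as the sum of the pieces $\prod_v\Theta^v_{\ell_v}H^v_{\tau_v}\tilde g$ over all $(\ell_v)_{v\in U}$. A piece with $z^{|U|}\prod_v2^{\ell_v}\le R$ has its frequencies in $\Lambda_R$. For every other piece, multiply its norm by $(z^{|U|}\prod_v2^{\ell_v}/R)^\alpha\ge1$, and sum using the two bounds above.
\end{proof}

\begin{lemma}\label{lem:conv}
There is a constant $C_1$ such that, for all $\lambda\ge\mu$ and all $\tau\in\{h,2h,\dots\}$,
\[
\sum_{\sigma\in\{h,2h,\dots,\tau-h\}}h\,\psi(\tau-\sigma)\,\bar\sigma^{\lambda-1}\le C_1\bar\tau^{\lambda-1/2}.
\]
\end{lemma}
\begin{proof}
Since $\bar\sigma^{\lambda-1}\le\bar\tau^{\lambda-\mu}\bar\sigma^{\mu-1}$, it suffices to treat $\lambda=\mu\le1/2$. If $\tau\le2$, then $\bar\sigma^{\mu-1}\le2\sigma^{\mu-1}$. Splitting at $\sigma=\tau/2$ and comparing each half with an integral gives the bound $8(\mu^{-1}+2)(\tau/2)^{\mu-1/2}$. If $\tau>2$, the terms with $\sigma\le1$ contribute at most $4/\mu$, and the others at most $\int_0^\infty\psi$.
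\end{proof}

The graph invariant enters in the next lemma.

\begin{lemma}[Sum over histories]\label{lem:sum}
There is a $B_0>0$ with the following property. Suppose $t=h$ or $B\bar t^{\,\mu}\le B_0$. If $g$ depends only on $s_{N_i^\kappa}$ and $\|g\|_\infty\le1$, then
\[
E_R(\Phi_tg)\le R^{-\alpha}\,(C/\bar t^{\,2})^{|N_i^\kappa|}.
\]
For $\kappa=1$, we also have $E_R(\Phi_tg)\le CR^{-\alpha}\,\bar t^{\,\mu-1}$.
\end{lemma}
\begin{proof}
Given a history, assign each $v\in U$ to one event of age $\tau_v$ whose footprint contains $v$. Also mark one event $x^*$ of least age. Let
\[
d_x=\alpha\cdot\#\{v\text{ assigned to }x\}+q\,\mathbf 1\{x=x^*\}.
\]
By Lemmas~\ref{lem:term} and~\ref{lem:jackson}, a history with $l$ non-root events contributes at most
\begin{equation}\label{eq:weight}
R^{-\alpha}C^{|U_0|+Dl}(SB)^l\prod_{x\ne o}h\,\psi(\tau_{\mathrm{pa}(x)}-\tau_x)\prod_x\bar\tau_x^{-d_x/2}.
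\end{equation}

The \emph{shape} of the history consists of its tree labeled by agents, the assignment and the mark, without the ages. The shape and the ages determine the history. The tree is described in depth-first order by one bit for each element of each footprint, which records whether there is a child with that agent. The assignment takes as many bits again. So there are at most $(l+1)4^{|U_0|+Dl}$ shapes with $l$ non-root events.

Fix a shape. We sum the two products in~\eqref{eq:weight} over all ages that decrease from parent to child. The result is $I_o(t)$, where
\[
I_x(\tau)=\bar\tau^{-d_x/2}\prod_{c\text{ child of }x}\ \sum_{\sigma<\tau}h\,\psi(\tau-\sigma)\,I_c(\sigma).
\]
Let $k_x$ be the number of events in the subtree rooted at $x$, and let $d_x^+$ be the sum of $d_y$ over this subtree. Put $\lambda_x=(k_x+1-d_x^+)/2$.

For $x\ne o$, the agents in the subtree form a connected set $A$ with $|A|\le k_x$. Every $v$ assigned to the subtree lies in $N(A)$ and is assigned only once. By~\eqref{eq:p},
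\[
d_x^+\le\alpha|N(A)|+q\le\alpha p\,(k_x+1-q)+q,
\]
and therefore
\begin{equation}\label{eq:power}
\lambda_x\ge\mu\,(k_x+1-q)\ge\mu k_x .
\end{equation}
We also have $-d_x/2+\sum_c(\lambda_c-1/2)=\lambda_x-1$ for every $x$. Lemma~\ref{lem:conv} and induction from the leaves now give
\[
I_x(\tau)\le C_1^{k_x-1}\bar\tau^{\lambda_x-1}
\]
for every $x$, including the root.

If $\kappa=1$, the root has footprint $N_i$ and can be treated as an event with agent $i$. Then \eqref{eq:power} holds for it too, and $\lambda_o-1\ge\mu l+\mu-1$. For general $\kappa$, the root has at most $|U_0|$ children and $d_o\le|U_0|+1$. Applying \eqref{eq:power} to its children gives $\lambda_o-1\ge\mu l-2|U_0|$.

Summing over shapes, both bounds follow with the extra factor
\[
\sum_{l\ge0}(l+1)\big((4C)^DC_1SB\bar t^{\,\mu}\big)^l .
\]
This factor is at most $4$ when $B\bar t^{\,\mu}\le B_0$ and $B_0$ is small enough. When $t=h$, only $l=0$ occurs.
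\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Constants may now also depend on $B$ and $\beta$. By~\eqref{eq:QW} and $\nabla_af=hI$,
\[
\inf_w\|Q_i^\pi-\phi_R^\top w\|_{(q)}\le E_R(W).
\]
We will use the bound
\begin{equation}\label{eq:time}
\sum_{t\in\{h,2h,\dots\}}h\gamma^{t/h-1}\bar t^{\,\mu-1}\le\frac1\mu+1+\frac1\beta .
\end{equation}

For (b), Lemma~\ref{lem:sum} applies at every $t$. Let $t_1\to\infty$ in~\eqref{eq:QW}. The last term tends to zero in $|\cdot|_q$, by~\eqref{eq:psi}. Since $r^\pi$ depends only on $s_{N_i}$, \eqref{eq:time} gives $E_R(W)\le CR^{-\alpha}$.

For (a) and (c), choose $t_0\in(0,1/2]$ with $B(2t_0)^\mu\le B_0$, and put $t_1=h\lceil t_0/h\rceil$. Then $t_1\ge t_0$, and either $t_1=h$ or $t_1\le2t_0$. So Lemma~\ref{lem:sum} applies at every $t\le t_1$, and the sum in~\eqref{eq:QW} contributes at most $CR^{-\alpha}$.

Let $\bar V$ be $V_i^\pi$ with the states outside $N_i^\kappa$ frozen at arbitrary values. Lemma~\ref{lem:sum} gives $E_R(\Phi_{t_1}\bar V)\le C^{|N_i^\kappa|}R^{-\alpha}$. For (a), take $N_i^\kappa=[n]$, so that $\bar V=V_i^\pi$. For (c), take $q=0$ and use $\|\Phi_{t_1}(V_i^\pi-\bar V)\|_\infty\le\delta_\kappa^\pi$.

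In each case, choose $R$ so that the term in $R^{-\alpha}$ equals $\ep$. The number of features follows from Lemma~\ref{lem:size} and $(S+\eta_1)/\alpha\le Sp+\eta$. \qed

\subsection{The diffusion limit and oscillating perturbations}\label{app:limit}

From now on, $b$ and $r_i$ are smooth. Constants may depend on the whole model and on the fixed choices made below, but not on $h$, $\ep$ or the large parameter $K$.

For $\pi\in\Pi^\infty$, let $\cR_\pi=(\beta-L_\pi)^{-1}$. By elliptic regularity, it maps smooth functions to smooth functions. Uniformly in $\pi$,
\begin{equation}\label{eq:res}
\|\cR_\pi u\|_{C^1}\le C\|u\|_\infty .
\end{equation}
To see this, let $v=\cR_\pi u$. The maximum principle gives $\|v\|_\infty\le\|u\|_\infty/\beta$. For any $\lambda>0$,
\[
v=(\lambda-\tfrac12\Delta)^{-1}\big(u+(\lambda-\beta)v+(b+\pi)\cdot\nabla v\big).
\]
By~\eqref{eq:psi}, $\|\partial(\lambda-\frac12\Delta)^{-1}\|\le C\lambda^{-1/2}$. For large $\lambda$, the gradient term can therefore be absorbed into the left side.

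\begin{lemma}[Discretization error]\label{lem:disc}
Let $K\ge1$, and let $\pi\in\Pi^\infty$ satisfy $\|\pi\|_{C^l}\le CK^l$ for $l\le3$. Then
\[
\|Q_i^\pi-v^\pi\|_\infty\le ChK^3,\qquad
\|h^{-1}\nabla_aQ_i^\pi-\nabla_ar_i-\nabla_sv^\pi\|_\infty\le Ch^{1/2}K^3.
\]
\end{lemma}
\begin{proof}
Write $v=v^\pi$. Differentiating~\eqref{eq:pde} $l$ times and using~\eqref{eq:res} gives, inductively, $\|v\|_{C^{l+1}}\le CK^l$ for $l\le3$. Taylor expansion then gives $hr^\pi+\gamma TH_hv-v=O(h^2K^3)$. The Bellman operator is a $\gamma$-contraction, so $\|V_i^\pi-v\|_\infty\le ChK^3$.

Now $W-v=H_h(V_i^\pi-v)+(H_hv-v)$. This is $O(hK^3)$, and by~\eqref{eq:psi} its gradient is $O(h^{1/2}K^3)$. Both claims follow from $Q_i^\pi=hr_i+\gamma W\circ f$, since $f(s,a)=s+O(h)$ and $\gamma=1+O(h)$.
\end{proof}

Fix $\theta\in(0,1/4)$, and let $K$ range over the positive integers. An \emph{amplitude} is a family of smooth complex functions $g$ on $\bbT^{nS}$, indexed by $K$ and possibly by other parameters, such that $\|g\|_{C^l}\le C_lK^{(1-\theta)l}$ for every $l$. Sums and products of amplitudes are amplitudes. For $\xi\in\bbZ^{nS}$, let $e_\xi(s)=\exp(\ii K\xi^\top s)$. If $g$ is an amplitude, then
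\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial s_{j,e}}(e_\xi g)=Ke_\xi\big(\ii\xi_{j,e}\,g+K^{-\theta}g'\big)
\end{equation}
for another amplitude $g'$.

\begin{lemma}[High-frequency resolvent]\label{lem:wkb}
Fix $\pi\in\Pi^\infty$, $\xi\in\bbZ^{nS}\setminus\{0\}$ and $M>0$. For every amplitude $g$, there is an amplitude $g'$ such that
\[
\Big\|\cR_\pi(e_\xi g)-\frac{2}{K^2|\xi|^2}\,e_\xi\,(g+K^{-\theta}g')\Big\|_{C^1}\le CK^{-M}.
\]
\end{lemma}
\begin{proof}
Direct differentiation gives $(\beta-L_\pi)(e_\xi g)=\frac12K^2|\xi|^2e_\xi(g-K^{-\theta}\mathcal Tg)$, where
\[
\mathcal Tg=\frac{2K^{\theta-2}}{|\xi|^2}\Big(\ii K\xi\cdot\nabla g+\ii K\,\xi\cdot(b+\pi)\,g+L_\pi g-\beta g\Big).
\]
The operator $\mathcal T$ maps amplitudes to amplitudes. By telescoping, for every integer $l\ge1$,
\[
\cR_\pi(e_\xi g)=\frac{2e_\xi}{K^2|\xi|^2}\sum_{l'<l}K^{-\theta l'}\mathcal T^{l'}g+K^{-\theta l}\,\cR_\pi(e_\xi\mathcal T^lg).
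\]
Take $l\ge M/\theta$ and apply~\eqref{eq:res} to the last term.
\end{proof}

Define the vector field
\[
\Gamma_j^\pi(s)=\nabla_{s_j}v^\pi(s)+\mathbf 1\{j=i\}\,\nabla_{a_i}r_i\big(s_{N_i},\pi_i(s_{N_i})\big).
\]
If we add $\lambda u(s_{N_j})$ to coordinate $e$ of $\pi_j$, then by~\eqref{eq:pde} the derivative of $v^\pi$ at $\lambda=0$ is $\cR_\pi(u\,\Gamma^\pi_{j,e})$.

\begin{lemma}[Every agent matters]\label{lem:live}
Under Assumption~\ref{as:smooth}, for every agent $j$ there is a $\pi\in\Pi^\infty$ with $\Gamma_j^\pi\not\equiv0$. For smooth $b$ and $r_i$, the assumption holds if $r_i$ is not affine in $a_i$, or is a nonconstant function of the state alone.
\end{lemma}
\begin{proof}
Call $j$ live if such a policy exists. If no agent is live, then $v^\pi$ is constant along every segment of the convex set $\Pi^\infty$, which contradicts the assumption.

Suppose $\Gamma^\pi_{j,e}\not\equiv0$, and suppose a neighbor $j'\ne j$ is not live. Changing $\pi_j$ does not change the reward term in $\Gamma_{j'}$. Since $\Gamma_{j'}$ stays zero, it does not change $\nabla_{s_{j'}}v^\pi$ either. Hence $\nabla_{s_{j'}}\cR_\pi(u\,\Gamma^\pi_{j,e})=0$ for every smooth $u(s_{N_j})$, and by linearity also for complex $u$. For $u=\exp(\ii Ks_{j',1})$, however, Lemma~\ref{lem:wkb} and~\eqref{eq:deriv} show that the derivative in $s_{j',1}$ is $2\ii K^{-1}u\,(\Gamma^\pi_{j,e}+o(1))$. This is a contradiction. Since $\gG$ is connected, all agents are live.

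For the second claim, suppose $v^\pi=v$ for all $\pi\in\Pi^\infty$. Since $\cR_\pi$ is injective, every $\Gamma_j^\pi$ vanishes. Using constant policies gives $\nabla_{a_i}r_i=-\nabla_{s_i}v(s)$, and $\nabla_{s_j}v=0$ for $j\ne i$. So $r_i$ is affine in $a_i$. If it does not depend on $a_i$, then $v$ is constant, and so is $r_i=\beta v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need one estimate for distances in $\ell_1$.

\begin{lemma}\label{lem:width}
Let $X=(X_y)_{y\in Y}$ be a vector of distinct monomials, each a product of $k$ distinct variables from a family of independent uniform signs. If $E\subset\bbR^Y$ is a subspace with $\dim E\le|Y|/2$, then for some choice of the signs,
\[
\frac{\dist_{\ell_1}(X,E)}{|Y|}\ge\frac{1}{2e\,(1+\log|Y|)^{k/2}} .
\]
\end{lemma}
\begin{proof}
Let $X^\perp$ be the orthogonal projection of $X$ onto $E^\perp$. The $X_y$ are orthonormal, so $\bbE\|X^\perp\|_2^2\ge|Y|/2$ and $\bbE(X_y^\perp)^2\le1$. Bonami's inequality~\cite[Theorem~9.21]{od} states that a polynomial $F$ of degree $k$ in independent uniform signs satisfies $\|F\|_{r}\le(r-1)^{k/2}\|F\|_2$ for $r\ge2$. With $r=2+\log|Y|$, it gives
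\[
\bbE\|X^\perp\|_\infty\le\Big(\sum_y\bbE|X_y^\perp|^r\Big)^{1/r}\le e\,(1+\log|Y|)^{k/2}.
\]
For every $x\in E$, we have $\|X^\perp\|_2^2=\langle X^\perp,X-x\rangle\le\|X^\perp\|_\infty\|X-x\|_1$. Minimize over $x$ and take expectations.
\end{proof}

Let $A$ attain the maximum in~\eqref{eq:p}, let $k=|A|$, and pick $j_0\in A$. By Lemma~\ref{lem:live}, some $\pi^0\in\Pi^\infty$ has $\Gamma^{\pi^0}_{j_0}\not\equiv0$. After relabeling the coordinates of agent $j_0$, we may assume that the first coordinate is not identically zero. Write
\[
\partial_j=\frac{\partial}{\partial s_{j,1}},\qquad \Gamma_j=\Gamma^{\pi^0}_{j,1},\qquad \cR=\cR_{\pi^0},\qquad
K=\big\lfloor\ep^{-(1-2\theta)/(k+1-q)}\big\rfloor\le\frac1\ep .
\]
Suppose $\phi$ satisfies the hypothesis of the theorem. Throughout, $\ep$ is sufficiently small.

\textbf{Step 1: reduction to a space of functions of the state.} For $q=0$, consider the functions $\phi^\top w$. For $q=1$, consider $\partial r_i/\partial a_{j_0,1}$ and those functions $h^{-1}\partial(\phi^\top w)/\partial a_{j_0,1}$ that exist. Keep the integrable ones, average them over $a$, and let $E$ be their complex span. Then $\dim E\le m+1$. Since $h^{1/2}K^3\le\ep$, Lemma~\ref{lem:disc} gives
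\begin{equation}\label{eq:close}
\dist_{L^1}(\partial_{j_0}^qv^\pi,E)\le C\ep
\end{equation}
for every $\pi\in\Pi^\infty$ with $\|\pi\|_{C^l}\le CK^l$ for $l\le3$.

\textbf{Step 2: mixed derivatives in the policy are also close to $E$.} For $j\in A$, let $u_j(s_{N_j})$ be real and smooth, with $|u_j|\le1$ and $\|u_j\|_{C^l}\le CK^l$ for $l\le3$. For $\lambda\in\bbR^A$, let $\pi^\lambda$ be $\pi^0$ with $\lambda_ju_j$ added to the first coordinate of $\pi^0_j$. Put
\[
F(\lambda)=v^{\pi^\lambda}=\Big(I-\sum_{j\in A}\lambda_j\,\cR\,u_j\partial_j\Big)^{-1}\cR\,r^{\pi^\lambda}.
\]
By~\eqref{eq:res}, the operators $\cR u_j\partial_j$ are bounded on $C^1$, uniformly in the $u_j$. So $F$ is a smooth $C^1$-valued map on a fixed neighborhood of $0$, and its derivatives of each order are bounded independently of the $u_j$. The reward $r^{\pi^\lambda}$ depends on at most one coordinate of $\lambda$. Differentiating once in each coordinate at $\lambda=0$ therefore gives
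\begin{equation}\label{eq:mixed}
F_A=\sum_{(j_1,\dots,j_k)}\cR\,u_{j_k}\partial_{j_k}\cdots\cR\,u_{j_2}\partial_{j_2}\,\cR\,(u_{j_1}\Gamma_{j_1}),
\end{equation}
where the sum is over all orderings of $A$.

Fix an integer $M\ge k/\theta$. By polynomial interpolation, there are constants $c_x$, for $x\in\{0,\dots,M\}^A$, such that $\delta^{-k}\sum_xc_xF(\delta x)$ equals this mixed derivative whenever $F$ is a polynomial of degree at most $M$. By Taylor's theorem,
\[
\Big\|F_A-\delta^{-k}\sum_xc_xF(\delta x)\Big\|_{C^1}\le C\delta^{M-k}.
\]
Take $\delta=\ep^{1/M}$ and apply~\eqref{eq:close} to each $F(\delta x)$. We obtain
\begin{equation}\label{eq:close2}
\dist_{L^1}(\partial_{j_0}^qF_A,E)\le C\ep^{1-\theta}.
\end{equation}
The right side of~\eqref{eq:mixed} is multilinear in the $u_j$. Splitting into real and imaginary parts extends~\eqref{eq:close2} to complex $u_j$.

\textbf{Step 3: evaluating the mixed derivative.} Choose a spanning tree of $A$ rooted at $j_0$. Let $\zeta^{(j)}\in\bbZ^{nS}$ have entry $1$ in the first coordinate of $j$ and of each child of $j$, and entry $0$ elsewhere. Take $u_j=e_{\zeta^{(j)}}g_j$, where $g_j(s_{N_j})$ is an amplitude with $|g_j|\le1$. Each $u_j$ depends only on $s_{N_j}$. Let $\zeta=\sum_{j\in A}\zeta^{(j)}$.

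For a given ordering, put $\xi^{(l)}=\zeta^{(j_1)}+\dots+\zeta^{(j_l)}$, which is nonzero. Apply Lemma~\ref{lem:wkb} and~\eqref{eq:deriv} alternately. The remainders stay negligible because $\cR u_j\partial_j$ is bounded on $C^1$. The corresponding term of~\eqref{eq:mixed} equals
\[
K^{-k-1}e_\zeta\Big(\ii^{k-1}\prod_{l=1}^k\frac{2}{|\xi^{(l)}|^2}\ \prod_{l=2}^k\xi^{(l-1)}_{j_l,1}\ \Gamma_{j_1}\prod_{j\in A}g_j+K^{-\theta}g'\Big)
\]
up to $O(K^{-k-2})$ in $C^1$, where $g'$ is an amplitude.

The entry $\xi^{(l-1)}_{j_l,1}$ is $1$ if $j_l$ has a parent that comes earlier in the ordering, and $0$ otherwise. So the leading term survives exactly for the orderings that start at $j_0$ and put parents before children. Such orderings exist, and their coefficients are all positive multiples of $\ii^{k-1}$, so they cannot cancel. Since $\zeta_{j_0,1}=1$, we conclude that for some constant $c\ne0$,
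\begin{equation}\label{eq:lead}
\Big\|K^{k+1-q}\,\partial_{j_0}^qF_A-c\,e_\zeta\,\Gamma_{j_0}\prod_{j\in A}g_j\Big\|_\infty\le CK^{-\theta}.
\end{equation}
Our choice of $K$ gives $K^{k+1-q}\ep^{1-\theta}\le\ep^\theta\le K^{-\theta}$. Combining \eqref{eq:close2} and \eqref{eq:lead},
\begin{equation}\label{eq:close3}
\dist_{L^1}\Big(e_\zeta\,\Gamma_{j_0}\prod_{j\in A}g_j,\ E\Big)\le CK^{-\theta}.
\end{equation}

\textbf{Step 4: counting dimensions.} Choose a closed cube $\Omega=\prod_v\Omega_v$ on which $\Gamma_{j_0}$ does not vanish. Let $L=\lceil K^{1-\theta}\rceil$, and split each $\Omega_v$ into $L^S$ congruent cells. The \emph{core} of a cell is the concentric cube of half its side length. For cell $y_v$, let $\chi_{v,y_v}$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ on the core and supported inside the cell. Given signs $\varsigma_{j,y}$, define
\[
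g_j(s_{N_j})=\sum_{y\in[L^S]^{N_j}}\varsigma_{j,y}\prod_{v\in N_j}\chi_{v,y_v}(s_v).
\]
These are amplitudes bounded by $1$, with constants that do not depend on the signs.

Let $Y=[L^S]^{N(A)}$. For $y\in Y$, let $\Omega(y)$ be the set of points of $\Omega$ for which $s_v$ lies in the core of cell $y_v$ for every $v\in N(A)$. These sets are disjoint, and each has measure a constant multiple of $1/|Y|$. On $\Omega(y)$,
\[
\prod_{j\in A}g_j=X_y:=\prod_{j\in A}\varsigma_{j,\,y_{N_j}} .
\]
Distinct elements of $Y$ differ on some $N_j$ with $j\in A$, so the $X_y$ are distinct monomials of degree $k$ in the signs.

For $u\in L^1$, let $(\Psi u)_y$ be the real part of the average of $u/(e_\zeta\Gamma_{j_0})$ over $\Omega(y)$. The map $\Psi$ is real-linear, does not depend on the signs, and satisfies $\|\Psi u\|_{\ell_1}\le C|Y|\,\|u\|_{L^1}$. By~\eqref{eq:close3}, for every choice of signs,
\[
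\dist_{\ell_1}(X,\Psi E)\le CK^{-\theta}|Y| .
\]
Since $\log|Y|=O(\log K)$, Lemma~\ref{lem:width} forces $\dim\Psi E>|Y|/2$ when $\ep$ is small. On the other hand, $\dim\Psi E\le2(m+1)$. Therefore
\[
m+1>\tfrac14L^{S|N(A)|}\ge c'\,\ep^{-(1-\theta)(1-2\theta)\,Sp_q(\gG)}
\]
for a constant $c'>0$. Choosing $\theta$ small in terms of $\eta$, and then $\ep_0$ small, completes the proof. \qed

\end{document}
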